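# On the Optimality of the Generalized Power Method and the Failure of Maximum Likelihood in Heteroscedastic Probabilistic PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Heteroscedastic probabilistic PCA estimates $K$ principal directions from samples with unequal noise levels. We study its non-convex maximum-likelihood problem when the sample size is proportional to the dimension. Whenever all components are detectable, a suitably initialized generalized power method (GPM) converges linearly to a local maximizer whose error equals the information-theoretic limit. Whether this point is the maximum-likelihood estimator (MLE) is governed by a sharp threshold. If the weakest component can be estimated within $45^\circ$, the point is the unique MLE and the semidefinite relaxation is tight. For every larger angle there are correctly specified models in which the MLE is nearly as bad as a random guess, although GPM recovers all but one of the components almost exactly. Such failures occur for every $K\ge3$ and never for $K\le2$. We also give an exact variational formula for the limiting maximum likelihood.

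## 1 Introduction

Data sets are often pooled from sources of unequal quality. Heteroscedastic probabilistic PCA (HPPCA) [6] models them by a common low-rank signal plus noise whose variance depends on the source. When the variances and signal strengths are known, the log-likelihood is a sum of different quadratic forms, one for each column of a matrix on the Stiefel manifold. No eigendecomposition solves this problem, and much of the literature aims to compute or certify its global maximizer. That effort presumes that the global maximizer is a good estimator.

**Related works.** Wang, Jiang, Liu and So [12] showed that GPM [8] approaches the ground truth geometrically, up to an error floor, when the objective is close to its expectation. They asked whether GPM converges linearly to a global maximizer, and suggested that this could sharpen the error bound. Gilman, Burer and Balzano [5] introduced a semidefinite relaxation and proved it tight when the quadratic forms nearly commute. Wang, Chen, Jiang and Balzano [13] proved that the landscape is benign given a large enough multiple of $d\log d$ samples in dimension $d$. All three analyses are perturbative. In the proportional regime, Hong, Yang, Fessler and Balzano [7] found the best overlap attainable by weighted PCA. Behne and Reeves [2] proved it information-theoretically optimal in rank one. These works leave the following question open:

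*In high dimensions, when does GPM compute the MLE, and when is the MLE worth computing?*

**Our contributions.** Let $m_1>\dots>m_K>0$ be the optimal squared overlaps with the $K$ true directions, defined in (2.2).

1. GPM converges linearly, at a dimension-free rate, to a strict local maximizer $\hat X$ that attains every $m_k$. No estimator does better (Theorem 8).
2. If $m_K\ge1/2$, then $\hat X$ is the unique MLE and the relaxation of [5] is tight (Theorem 10). The constant $1/2$ does not depend on the rank, the eigengaps or the noise profile.
3. For $K\le2$, $\hat X$ is always the MLE (Theorem 12). This follows from an exact formula for the limiting maximum likelihood (Theorem 11).
4. The constant $1/2$ is sharp (Theorem 13). For $K\ge3$ and any value $m_K<\frac{K-2}{2K-2}$, there are two-group models in which the MLE misses the weakest component and mislabels all the others. Moreover, the relaxation can fail at any $m_K<1/2$, even for $K=2$.

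So the question of [12] has a positive answer above the threshold. Below it, the likelihood can have a non-global local maximizer that is statistically optimal while the global one is not. The main tool is an explicit matrix inequality (Proposition 5), which takes the place of perturbation around the population objective.

## 2 Preliminaries and Forest Decomposition

### 2.1 Heteroscedastic probabilistic PCA

Let $Q=[q_1,\dots,q_K]\in\mathrm{St}(d,K)=\{X:X^\top X=I_K\}$ and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_K)$, with $\lambda_1>\dots>\lambda_K>0$. For $l\in[L]$ we observe $Y_l\in\mathbb R^{d\times n_l}$, with columns distributed as $\mathcal N(0,Q\Lambda Q^\top+v_lI)$. All columns are independent. Write
$$Z_l=Y_l/\sqrt{dv_l}=\Sigma_l^{1/2}G_l,\qquad \Sigma_l=I+Q\Lambda Q^\top/v_l,$$
where $G_l$ has i.i.d. $\mathcal N(0,1/d)$ entries. Up to a constant, the log-likelihood is $\frac d2f(X)$, where
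$$f(X)=\sum_{k=1}^Kx_k^\top A_kx_k,\qquad A_k=\sum_{l=1}^L\frac{\lambda_k}{\lambda_k+v_l}Z_lZ_l^\top. \tag{2.1}$$
An MLE is a maximizer of $f$ on $\mathrm{St}(d,K)$, and uniqueness always means uniqueness up to column signs. As in [12], the loss is $d_F^2(X,Q)=2\sum_k(1-|x_k^\top q_k|)\le2K$. The relaxation of [5] is
$$\max\Big\{\sum_k\langle A_k,P_k\rangle:\ P_k\succeq0,\ \operatorname{tr}P_k=1,\ \sum_kP_k\preceq I\Big\}.\tag{SDP}$$

We fix $K,L,\Lambda$ and $v_l>0$, and let $d\to\infty$ with $n_l/d\to c_l\in(0,\infty)$. "W.h.p." means with probability tending to one, and $o(1)$ denotes convergence to zero in norm, in probability. The constants $c,C>0$ do not depend on $d$. W.h.p. $\|Z_l\|\le C$.

Define
$$\psi(t)=\sum_l\frac{c_l}{v_l(t+v_l)},\qquad u(t)=t\psi(t),\qquad\theta(\mu)=1+\mu\sum_l\frac{c_l}{v_l},$$
and put $\theta_k=\theta(\lambda_k)$ and $f_0=\sum_k\theta_k$. The function $u$ is increasing and strictly concave, with $u'(t)=\sum_lc_l/(t+v_l)^2$.

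Call $\lambda$ *detectable* if $\lambda^2\psi(0)>1$. This is the weak-recovery threshold of the rank-one model [2]. For detectable $\lambda$, define $t(\lambda)\in(0,\lambda)$ and $m(\lambda)$ by
$$\lambda\,(\lambda-t(\lambda))\,\psi(t(\lambda))=1,\qquad m(\lambda)=t(\lambda)/\lambda.\tag{2.2}$$
The number $m(\lambda)$ is the overlap found in [7]. With $t=t(\lambda)$, $m=m(\lambda)$ and $a=\lambda-t$, we have
$$a\,u(t)=m,\qquad\lambda u(t)=\frac m{1-m},\qquad a^2u'(t)<a^2\psi(t)=1-m.\tag{2.3}$$
Both $t(\lambda)$ and $m(\lambda)$ increase with $\lambda$. **We assume throughout that $\lambda_K$ is detectable**, and write $t_k=t(\lambda_k)$ and $m_k=m(\lambda_k)$.

Finally, for $0<\tau<\mu$ put
$$\zeta(\mu,\tau)=\frac\mu{\mu-\tau}+\sum_l\frac{c_l\mu}{\tau+v_l}=\theta(\mu)+\frac\tau{\mu-\tau}-\mu u(\tau).\tag{2.4}$$
The derivative $\partial_\tau\zeta$ has the sign of $1-(\mu-\tau)^2u'(\tau)$. By (2.3), $\zeta(\lambda_k,t_k)=\theta_k$, and $\zeta(\lambda_k,\tau)<\theta_k$ for $\tau$ slightly below $t_k$.

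### 2.2 A uniform upper bound

We need one result from random matrix theory. It combines the spectrum inclusion theorem of Bandeira, Boedihardjo and van Handel [1] with Lehner's formula [9].

**Fact 1.** *Let $H=H_0+W$ be a real symmetric $n\times n$ matrix, with $H_0$ deterministic and $W$ centered jointly Gaussian. Let $\sigma^2=\|\mathbb EW^2\|$ and $v^2=\|\mathrm{Cov}(\operatorname{vec}W)\|$. For each deterministic $P\succ0$, with probability at least $1-1/n$,*
$$\lambda_{\max}(H)\le\lambda_{\max}\big(H_0+P^{-1}+\mathbb E[WPW]\big)+C\sqrt{\sigma v}\,(\log n)^{3/4},$$
*where $C$ is universal.*

Let $D_l=\Lambda(\Lambda+v_lI)^{-1}$ and $\mathcal D=\{N:0\prec N\prec D_l^{-1}\text{ for all }l\}$. For $N\in\mathcal D$ write $E_l=(D_l^{-1}-N)^{-1}$. The next bound is a spiked version of the block-Wishart edge formula; see [11].

**Lemma 2 (Uniform upper bound).** *Fix $N\in\mathcal D$. Uniformly in $X\in\mathbb R^{d\times K}$, with $R=Q^\top X$,*
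$$f(X)\le\operatorname{tr}N^{-1}(X^\top X-R^\top R)+\sum_lc_l\operatorname{tr}E_l\big(X^\top X+R^\top\Lambda R/v_l\big)+o(1)\|X\|_F^2.$$
*In particular, for fixed $\tau\in(0,\lambda_k)$, uniformly over unit vectors $z$ with $Q^\top z=0$,*
$$z^\top A_kz\le\zeta(\lambda_k,\tau)+o(1).\tag{2.5}$$

*Proof.* Let $\mathcal Z=[D_1^{1/2}\otimes Z_1,\dots,D_L^{1/2}\otimes Z_L]$ and $x=\operatorname{vec}X$, so that $f(X)=\|\mathcal Z^\top x\|^2$. Set
$$\mathcal S=N^{-1}\otimes(I-QQ^\top)+\sum_lc_lE_l\otimes\Sigma_l,\qquad H=\begin{pmatrix}-\mathcal S&\mathcal Z\\ \mathcal Z^\top&-I\end{pmatrix}.$$
In Fact 1 we have $\sigma=O(1)$ and $v=O(d^{-1/2})$. Take $P=P'\oplus P''$ with
$$P'=N\otimes(I+\sqrt d\,QQ^\top),\qquad P''=\bigoplus_l(I-D_l^{1/2}ND_l^{1/2})^{-1}\otimes I_{n_l}.$$
Then
$$\mathbb E\,\mathcal ZP''\mathcal Z^\top=\sum_l\frac{n_l}dE_l\otimes\Sigma_l,\qquad\mathbb E\,\mathcal Z^\top P'\mathcal Z=\bigoplus_lD_l^{1/2}ND_l^{1/2}\otimes I_{n_l}+o(1).$$
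Hence $H_0+P^{-1}+\mathbb E[WPW]=o(1)$, and $H\preceq o(1)I$. Evaluating $H$ at $(x,\mathcal Z^\top x)$ gives the first claim. For (2.5), take $N=(1-\tau/\lambda_k)I$ and let $X$ have $z$ as its $k$-th column and zeros elsewhere. ∎

### 2.3 Forest decomposition

The directions that the data generate from $Q$ have a deterministic limit. The construction below is a multi-group version of Gaussian bidiagonalization [3, 4].

Let $\mathcal T$ be the forest with roots $1,\dots,K$ in which each node $\omega$ has children $\omega l$, $l\in[L]$. Give the edge from $\omega$ to $\omega l$ the weight
$$\rho_{\omega l}=\begin{cases}\sqrt{c_l(1+\lambda_j/v_l)}&\text{if $\omega$ is the root }j,\\ \sqrt{c_l}&\text{otherwise.}\end{cases}$$
Define bounded self-adjoint operators $\mathcal A_k$ on $\ell^2(\mathcal T)$ by
$$\langle\xi,\mathcal A_k\xi\rangle=\sum_{\omega,l}\frac{\lambda_k}{\lambda_k+v_l}(\rho_{\omega l}\xi_\omega+\xi_{\omega l})^2 .$$
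Each $\mathcal A_k$ acts separately on the $K$ trees.

**Lemma 3 (Forest decomposition).** *There are random linear contractions $J:\ell^2(\mathcal T)\to\mathbb R^d$ with the following properties.*

*(a) For fixed $\xi,\xi'$, we have $q_j^\top J\xi=\xi_j$, $\ \langle J\xi,J\xi'\rangle=\langle\xi,\xi'\rangle+o(1)$, and $A_kJ\xi=J\mathcal A_k\xi+o(1)$.*

*(b) Fix $\zeta=\zeta(\lambda_k,\tau)$, finitely many vectors $\xi^j$, and reals $b_j$. If $\mathcal A_k\preceq\zeta I+\sum_jb_j\xi^j\xi^{j*}$, then $A_k\preceq(\zeta+o(1))I+\sum_jb_j(J\xi^j)(J\xi^j)^\top$.*

*Proof.* Put $e_j=q_j$ and visit the nodes in order of depth. At the node $\omega$, do the following for each $l$. Reveal $G_l^\top e_\omega$, and let $\bar e_{\omega l}$ be its normalized component orthogonal to the earlier $\bar e_{\omega'l}$. Then reveal $G_l\bar e_{\omega l}$, and let $e_{\omega l}$ be its normalized component orthogonal to all $e_{\omega'}$ defined so far.

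Given the past, the block of $G_l$ between the orthogonal complements of the queried vectors is still i.i.d. Gaussian. The fresh parts of the two revealed vectors therefore have norms $\sqrt{c_l}+o(1)$ and $1+o(1)$. Their inner products with the earlier vectors are $o(1)$. By induction, and after multiplying by $\Sigma_l^{1/2}$, each fixed $\omega$ satisfies
$$Z_l\bar e_{\omega l}=\rho_{\omega l}e_\omega+e_{\omega l}+o(1),\qquad Z_l^\top e_\omega=\rho_{\omega l}\bar e_{\omega l}+\mathbf 1\{\omega=\omega'l\text{ for some }\omega'\}\,\bar e_\omega+o(1).$$
Let $J\xi=\sum\xi_\omega e_\omega$, where the sum runs up to a depth that tends slowly to infinity. Then (a) holds for finitely supported $\xi$, and by density for all $\xi$.

For (b), fix $r$ and let $z$ be a unit vector. At some depth $s\in(r,2r]$, the squared coefficients $(z^\top e_\omega)^2$ sum to at most $1/r$. Write $z=J\xi+z'+z''$, where $\xi$ collects the coefficients of depth less than $s$ and $z'$ is the part of depth $s$. The vector $z''$ is orthogonal to $Q$ and to $J\mathcal A_k\xi$. By (a) and (2.5), uniformly in $z$,
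$$z^\top A_kz\le\langle\xi,\mathcal A_k\xi\rangle+\zeta\|z''\|^2+Cr^{-1/2}+o(1).$$
Also, $|z^\top J\xi^j-\langle\xi,\xi^j\rangle|$ is at most the norm of $\xi^j$ beyond depth $r$. Apply the hypothesis, and let $d\to\infty$ and then $r\to\infty$. ∎

## 3 Generalized Power Method

Let $\mathcal P_{\rm St}$ denote the projection onto $\mathrm{St}(d,K)$, which is given by the polar factor.

> **Algorithm 1 (GPM).** Fix $\alpha_1,\dots,\alpha_K>0$ and $X^0\in\mathrm{St}(d,K)$. For $i=0,1,2,\dots$, set
> $$X^{i+1}\in\mathcal P_{\rm St}\big([(A_1+\alpha_1I)x_1^i,\dots,(A_K+\alpha_KI)x_K^i]\big).$$

After rescaling, this includes the iteration of [12] whenever its parameter $\alpha$ exceeds the centering constants $\gamma_k$ used there.

**Initialization by deflation.** Ordinary PCA can miss detectable components [7], so we start differently. For $k=1,\dots,K$, let $x_k^0$ be a top unit eigenvector of $A_k$ compressed to $\{x_1^0,\dots,x_{k-1}^0\}^\perp$. The weights in $A_k$ are the optimal weights of [7] for component $k$, so this is an orthogonalized form of optimally weighted PCA.

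## 4 Theoretical Analysis and Main Results

We first find explicit eigenvectors on the forest and bound every $A_k$ in the frame they define (Section 4.1). This bound gives a local error bound and the optimality of GPM (Section 4.2). Together with a scalar inequality, it also gives a global certificate (Section 4.3). We then characterize the MLE for all parameters (Section 4.4) and construct models in which it fails (Section 4.5).

### 4.1 Basic properties of the limit problem

Consider $\mathcal A_k$ on tree $j$. Write $\lambda=\lambda_j$ and $\mu=\lambda_k$, fix $\tau\in(0,\mu)$, and put $b=\mu-\tau$.

**Lemma 4 (Sum of squares).** *For $\xi$ supported on tree $j$, let $\eta_{\omega l}=\xi_{\omega l}-b\rho_{\omega l}\xi_\omega/(\tau+v_l)$. Then*
$$\zeta(\mu,\tau)\|\xi\|^2-\langle\xi,\mathcal A_k\xi\rangle=\frac\mu b\Big[(1-\lambda b\psi(\tau))\,\xi_j^2+\sum_{\omega,l}\frac{\tau+v_l}{\mu+v_l}\eta_{\omega l}^2\Big].\tag{4.1}$$
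*If $\lambda b\psi(\tau)=1$ and $b^2u'(\tau)<1$, then $\eta=0$ defines an eigenvector of $\mathcal A_k$ with eigenvalue $\theta_k+(\lambda-\mu)u(\tau)$.*

*Proof.* Use the identity
$$\frac{x^2}s+\frac{y^2}b-\frac{(x+y)^2}{s+b}=\frac s{b(s+b)}\Big(y-\frac{bx}s\Big)^2$$
with $s=\tau+v_l$, $x=\rho_{\omega l}\xi_\omega$ and $y=\xi_{\omega l}$. Multiplying by $\mu$ and summing gives (4.1).

If $\eta=0$, the squared norm of each level beyond the first is $b^2u'(\tau)$ times that of the previous level, so $\xi\in\ell^2$. The form (4.1) is then nonnegative and vanishes at $\xi$. Thus $\xi$ is an eigenvector with eigenvalue $\zeta(\mu,\tau)$. Finally, use (2.4) and $\tau/b=\lambda u(\tau)$. ∎

By (2.3), the lemma applies with $k=j$ and $\tau=t_j$. Let $\varphi^j$ be the resulting unit eigenvector, taken positive at its root. Its eigenvalue is $\theta_j$. With $t=t_j$ and $a=\lambda_j-t_j$, the recursion $\eta=0$ gives
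$$\sum_\omega(\varphi^j_{\omega l})^2=\frac{a^2c_l\,\big(1+\lambda_j(\varphi^j_j)^2/v_l\big)}{(t+v_l)^2}.$$
These numbers must sum over $l$ to $1-(\varphi_j^j)^2$. By (2.3), the unique solution is
$$(\varphi^j_j)^2=m_j,\qquad\sum_\omega(\varphi^j_{\omega l})^2=\frac{a^2c_l}{v_l(t+v_l)}.\tag{4.2}$$
Put $\tilde x_j=J\varphi^j/\|J\varphi^j\|$. The trees are disjoint, so $\tilde X\in\mathrm{St}(d,K)$. Lemma 3 gives
$$A_k\tilde x_k=\theta_k\tilde x_k+o(1),\qquad Q^\top\tilde X=\mathrm{diag}(\sqrt{m_1},\dots,\sqrt{m_K})+o(1).\tag{4.3}$$

For $j\ne k$, the vector $\tilde x_j$ is in general not close to an eigenvector of $A_k$. To account for this, define
$$p=\sum_l\frac{c_l}{v_l(t+v_l)(\tau+v_l)},\qquad w=\sum_l\frac{c_l}{(t+v_l)(\tau+v_l)},\qquad V(t,\tau)=\frac wp.$$
These satisfy
$$\psi(t)=w+\tau p,\qquad\psi(\tau)=w+tp,\qquad u(\tau)-u(t)=(\tau-t)w.\tag{4.4}$$
Thus $V+\tau=\psi(t)/p$ is a weighted harmonic mean of the numbers $\tau+v_l$, with weights independent of $\tau$. Such a mean is concave in $\tau$, and its slope is at least one by Cauchy–Schwarz. Hence **$V(t,\cdot)$ is positive, nondecreasing and concave on $[0,\infty)$**. With $t=t(\lambda)$, set
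$$\Delta(\lambda,\mu,\tau)=(\mu-\lambda)u(t)+(\mu-\lambda)^2\psi(t)\frac{V(t,\tau)}{V(t,\tau)+\mu}.\tag{4.5}$$
This function is nondecreasing in $\tau$.

**Proposition 5 (Diagonal majorization).** *For every $k$ and every fixed $\tau\in(0,\lambda_k)$,*
$$A_k\preceq\zeta(\lambda_k,\tau)(I-\tilde X\tilde X^\top)+\sum_j\big(\theta_k-\Delta(\lambda_j,\lambda_k,\tau)\big)\tilde x_j\tilde x_j^\top+o(1)I.$$

*Proof.* By Lemma 3(b), it suffices to show that every $\xi$ on tree $j$ satisfies
$$\zeta\|\xi\|^2-\langle\xi,\mathcal A_k\xi\rangle\ge(\zeta-\theta_k+\Delta)\,x^2,\qquad x=\langle\varphi^j,\xi\rangle,\tag{4.6}$$
where $\zeta=\zeta(\mu,\tau)$ and $\Delta=\Delta(\lambda,\mu,\tau)$. We may assume $b^2u'(\tau)\le1$. Otherwise, increase $\tau$ until equality holds. This lowers $\zeta$ and does not lower $\Delta$, so it only strengthens (4.6).

Write $\varphi=\varphi^j$, $t=t_j$, $m=m_j$ and $a=\lambda-t$, and put
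$$y=abw,\qquad\Omega=1+\lambda abp.$$
By Cauchy–Schwarz and (2.3), $y^2\le a^2u'(t)\,b^2u'(\tau)<1$. By (2.2) and (4.4),
$$\mu p+w=\psi(t)\Omega,\qquad\Omega=\frac{\mu-\lambda y}\tau,\qquad1-\lambda b\psi(\tau)=\frac\lambda a(1-y-m\Omega).\tag{4.7}$$
The recursion for $\varphi$ and (4.2) give
$$\sum_{\omega,l}\varphi_{\omega l}\eta_{\omega l}=(1-y)x-\Omega\sqrt m\,\xi_j,\qquad\sum_{\omega,l}\frac{\mu+v_l}{\tau+v_l}\varphi_{\omega l}^2=a^2(\mu p+w)=\frac{a\Omega}\lambda.\tag{4.8}$$
By Cauchy–Schwarz, the bracket in (4.1) is therefore at least
$$\frac\lambda a\Big[(1-y-m\Omega)\xi_j^2+\frac{((1-y)x-\Omega\sqrt m\,\xi_j)^2}\Omega\Big]=\frac{\lambda(1-y)}a\Big[(\xi_j-\sqrt m\,x)^2+\Big(\frac{1-y}\Omega-m\Big)x^2\Big].$$
Dropping the first square, we are left with checking that
$$\frac{\lambda\mu(1-y)}{ab}\Big(\frac{1-y}\Omega-m\Big)=\frac\tau b-\mu u(\tau)+(\mu-\lambda)u(t)+\frac{(\mu-\lambda)^2w}\Omega,$$
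whose right side is $\zeta-\theta_k+\Delta$. Put $e=\lambda\tau-\mu t$ and $s=\tau-t$, and multiply by $ab(\mu-\lambda y)$. The equation becomes
$$\mu(1-y)(e-\lambda sy)=(e-\mu sy)(\mu-\lambda y)+(\mu-\lambda)^2\tau y,$$
which holds by comparing powers of $y$. ∎

If $b^2u'(\tau)<1$, then equality holds in (4.6) for some $\xi$ with $x=1$. To see this, take $\xi_j=\sqrt m$ and $\eta_{\omega l}$ proportional to $\varphi_{\omega l}(\mu+v_l)/(\tau+v_l)$, scaled so that $\sum\varphi_{\omega l}\eta_{\omega l}=1-y-m\Omega$. The recursion that recovers $\xi$ from $\eta$ has spectral radius $b\sqrt{u'(\tau)}<1$, so $\xi\in\ell^2$. Then (4.8) gives $x=1$.

**Lemma 6 (Pairwise stability).** *Let $\lambda\ne\mu$ be detectable. Put $t=t(\lambda)$, $\tau=t(\mu)$, $a=\lambda-t$, $b=\mu-\tau$ and $V=V(t,\tau)$. Then*
$$\mu b(t+V)=\lambda a(\tau+V),\qquad u(\tau)-u(t)=\psi(t)(\mu-\lambda)\Big(1+\frac a\mu\Big)\frac V{V+\mu}.\tag{4.9}$$
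*Moreover, $\Delta(\lambda,\mu,\tau)+\Delta(\mu,\lambda,t)>0$.*

*Proof.* By (2.2) and (4.4), both sides of the first identity equal $1/p$. It follows that
$$(\mu-\lambda)(\mu+a)(\tau+V)=\big(\mu(\mu-t)-\lambda a\big)(\tau+V)=\mu(\tau-t)(\mu+V).$$
Since $w=\psi(t)V/(\tau+V)$, this is the second identity. Applying it in both directions gives
$$\Delta(\lambda,\mu,\tau)+\Delta(\mu,\lambda,t)=(\mu-\lambda)\big(u(\tau)-u(t)\big)\frac{\lambda\mu-ab}{(\mu+a)(\lambda+b)}>0.\qquad∎$$

### 4.2 Error bound and estimation performance of GPM

Write $\mathbf AX=[A_1x_1,\dots,A_Kx_K]$ and $S(X)=\mathrm{sym}(X^\top\mathbf AX)$. Then $G(X)=\mathbf AX-XS(X)$ is half the Riemannian gradient of $f$.

**Proposition 7 (Local error bound).** *There is $r_0>0$ such that, w.h.p., $f$ has a unique maximizer $\hat X$ on $\mathbb B=\{X\in\mathrm{St}(d,K):\|X-\tilde X\|_F\le r_0\}$. It satisfies $\hat X=\tilde X+o(1)$, and for all $X\in\mathbb B$,*
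$$c\|X-\hat X\|_F^2\le f(\hat X)-f(X)\le C\min\{\|X-\hat X\|_F^2,\ \|G(X)\|_F^2\}.$$

*Proof.* Choose $\tau_k$ slightly below $t_k$. Then $\zeta(\lambda_k,\tau_k)<\theta_k$. By Lemma 6 and continuity, $\Delta(\lambda_j,\lambda_k,\tau_k)+\Delta(\lambda_k,\lambda_j,\tau_j)>0$ for $j\ne k$. If $W$ is tangent at $\tilde X$, then $\tilde X^\top W$ is antisymmetric, and Proposition 5 yields
$$\langle W,W\,\mathrm{diag}(\theta_k)-\mathbf AW\rangle\ge2c\|W\|_F^2.$$

For $X,X'\in\mathbb B$ and $W=X'-X$, we have exactly
$$f(X')-f(X)=2\langle G(X),W\rangle-\langle W,WS(X)-\mathbf AW\rangle.\tag{4.10}$$
Here $S(X)=\mathrm{diag}(\theta_k)+O(r_0)+o(1)$. Since $\mathrm{sym}((X+X')^\top W)=0$, the component of $W$ normal at $\tilde X$ has norm at most $r_0\|W\|_F$. For small $r_0$, therefore,
$$f(X')\le f(X)+2\langle G(X),X'-X\rangle-c\|X'-X\|_F^2.\tag{4.11}$$
By (4.3), $G(\tilde X)=o(1)$. So any maximizer on $\mathbb B$ is within $o(1)$ of $\tilde X$, and is thus a critical point. Uniqueness and the stated bounds follow from (4.10) and (4.11). ∎

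**Theorem 8 (Optimal estimation performance).** *There are $r,C>0$ and $\gamma\in(0,1)$, independent of $d$, such that the following hold.*

*(a) W.h.p., every run of Algorithm 1 with $d_F(X^0,\hat X)\le r$ satisfies $d_F(X^i,\hat X)\le C\gamma^i\,d_F(X^0,\hat X)$. Initialization by deflation gives $d_F(X^0,\hat X)=o(1)$.*

*(b) $Q^\top\hat X=\mathrm{diag}(\sqrt{m_k})+o(1)$, and so $d_F^2(\hat X,Q)=2\sum_k(1-\sqrt{m_k})+o(1)$.*

*(c) If $Q$ is uniform on $\mathrm{St}(d,K)$, then every estimator $X$ with values in $\mathrm{St}(d,K)$ satisfies $\liminf\mathbb E\,d_F^2(X,Q)\ge2\sum_k(1-\sqrt{m_k})$.*

*Proof.* (a) We follow the error-bound scheme of [10, 12]. The algorithm commutes with column sign changes, so we may ignore signs. Let $X\in\mathbb B$, let $X^+$ be the next iterate, and put
$$W=X^+-X,\qquad B=\mathbf AX+X\,\mathrm{diag}(\alpha_k),\qquad\alpha=\min_k\alpha_k.$$
Then $\langle B,W\rangle\ge0$, and $B=X^+P$ with $P$ symmetric and bounded. We obtain three estimates.

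- Expanding the objective gives $f(X^+)-f(X)=2\langle B,W\rangle+\sum_kw_k^\top(A_k+\alpha_kI)w_k\ge\alpha\|W\|_F^2$.
- The matrix $G(X)$ is the tangent projection at $X$ of $B$, hence of $WP$. So $\|G(X)\|_F\le C\|W\|_F$.
- We have $0\le2\langle B,W\rangle=2\langle G(X),W\rangle-\langle W^\top W,S(X)+\mathrm{diag}(\alpha_k)\rangle$ and $S(X)\succeq0$. So $\alpha\|W\|_F\le2\|G(X)\|_F\le C\|X-\hat X\|_F$.

The third estimate shows that $X^+\in\mathbb B$ when $X$ is close enough to $\hat X$. The first two and Proposition 7 then give $f(\hat X)-f(X^+)\le\gamma^2(f(\hat X)-f(X))$. For small $r$, the lower bound in Proposition 7 keeps all iterates close to $\hat X$ and yields the rate.

For the initialization, note that $\Delta(\lambda_j,\lambda_k,\tau_k)>0$ for $j>k$. By Proposition 5, unit vectors $z\perp\tilde x_1,\dots,\tilde x_{k-1}$ satisfy
$$z^\top A_kz\le\theta_k-c\big(1-(z^\top\tilde x_k)^2\big)+o(1).\tag{4.12}$$
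Together with (4.3), this gives $x_k^0=\pm\tilde x_k+o(1)$ by induction on $k$.

(b) This follows from (4.3) and Proposition 7.

(c) Let $\mathcal E_k=\{q_j:j\ne k\}^\perp$, which contains $\tilde x_k$. By (2.5), the compression of $A_k$ to $\mathcal E_k$ has second eigenvalue at most $\zeta(\lambda_k,\tau_k)+o(1)$. By (4.3), inequality (4.12) therefore also holds for unit $z\in\mathcal E_k$, and the top eigenvector of the compression is $z_k=\pm\tilde x_k+o(1)$.

Reveal the vectors $q_j$, $j\ne k$, to the estimator. The posterior density of $q_k$ on the unit sphere of $\mathcal E_k$ is then proportional to $\exp(\frac d2q^\top A_kq)$. By flipping signs, we see that its second-moment matrix is diagonal in an eigenbasis of the compression. By swapping two coordinates, we see that the diagonal entries are ordered like the eigenvalues. Hence $\mathbb E(x_k^\top q_k)^2\le\mathbb E(z_k^\top q_k)^2\to m_k$. Jensen's inequality finishes the proof. ∎

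We add two remarks.

i) By (4.12), each deflation step has a spectral gap of constant size. So $O(\log d)$ power iterations from a Gaussian vector compute it to accuracy $o(1)$. In total, $O(\log d+\log(1/\epsilon))$ multiplications by the data matrices give $\hat X$ to accuracy $\epsilon$.

ii) The initial point already has the optimal limiting error. The substance of (a) is that the likelihood has a basin of dimension-free size around it, down to the detection threshold.

### 4.3 Global optimality above the $45^\circ$ threshold

By (2.2), the following conditions are equivalent:
$$m_K\ge\frac12\iff\lambda_Ku(\lambda_K/2)\ge1\iff\sum_l\frac{c_l\lambda_K^2}{v_l(\lambda_K+2v_l)}\ge1.\tag{4.13}$$
Our dual variables will be values of $h(\mu)=\int_{\lambda_K}^\mu u(t(s))\,ds$.

**Lemma 9 (Dual feasibility).** *Assume (4.13). For distinct $\lambda,\mu\ge\lambda_K$,*
$$h(\mu)-h(\lambda)<\Delta(\lambda,\mu,\mu/2).$$
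*For $\mu>\lambda_K$, also $h(\mu)<\theta(\mu)-\zeta(\mu,\mu/2)$.*

*Proof.* We have $\theta(\mu)-\zeta(\mu,\mu/2)=\mu u(\mu/2)-1$, which is nonnegative at $\lambda_K$. By concavity of $u$, its derivative is at least $u(\mu)>h'(\mu)$. This proves the second claim.

For the first claim, put $t=t(\lambda)$, $a=\lambda-t\le\lambda/2$, $V_s=V(t,t(s))$ and $V^*=V(t,\mu/2)$. By (4.5) and (4.9), we must show
$$\int_\lambda^\mu(s-\lambda)g(s)\,ds<H(\mu),\quad\text{where}\quad g(s)=\Big(1+\frac as\Big)\frac{V_s}{V_s+s},\quad H(\mu)=\frac{(\mu-\lambda)^2V^*}{V^*+\mu}.$$

*Case $\mu<\lambda$.* For $s\in[\mu,\lambda]$ we have $t(s)\ge s/2\ge\mu/2$. Concavity of $V$ gives $V_s\le2t(s)V^*/\mu$, and therefore
$$\frac{V_s}{V_s+s}\le\frac{2m(s)V^*}{2m(s)V^*+\mu}\le\frac{2m(s)V^*}{V^*+\mu}.$$
By (2.3), the inequality $m(s)(1+a/s)<1$ is equivalent to $a\,u(t(s))<1$. This holds because $a\,u(t(s))\le a\,u(t)=m(\lambda)$. Hence $g(s)<2V^*/(V^*+\mu)$, and integration gives the claim.

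*Case $\mu>\lambda$.* It suffices to prove $H'(\mu)>(\mu-\lambda)g(\mu)$. Write $\tau=t(\mu)$, $V=V_\mu$ and $g=g(\mu)$. Let $x\mapsto D+2Ex/\mu$ be the tangent line of $V(t,\cdot)$ at $\mu/2$. Then $D,E\ge0$, $V^*=D+E$ and $V\le D+2E\tau/\mu$. Differentiation gives
$$\frac{H'(\mu)}{\mu-\lambda}=\frac{2V^*}{V^*+\mu}-\frac{(\mu-\lambda)D}{(V^*+\mu)^2}\ge\frac{(1+\lambda/\mu)D+2E}{D+E+\mu}.$$
So we need $(1+\lambda/\mu-g)D+(2-g)E>g\mu$. By the bound on $V$, this follows from the two inequalities
$$1+\lambda/\mu-g>g\mu/V,\qquad2-g>2g\tau/V.$$
The first reduces to $a<\lambda$. The second is equivalent to $2a\tau-2\mu(\mu-\tau)<(\mu-a)V$. By the first identity in (4.9) and $4a(V-a)\le V^2$,
$$2a\tau-2\mu(\mu-\tau)<\frac{2a\tau(V-a)}{t+V}\le\frac{\tau V^2}{2(t+V)}<\frac{\mu V}2\le(\mu-a)V.\qquad∎$$

**Theorem 10 (Global optimality and tightness).** *If $m_K\ge1/2$, then w.h.p. $(\hat x_k\hat x_k^\top)_{k\le K}$ is the unique solution of (SDP), and $\hat X$ is the unique MLE. In particular, GPM initialized by deflation converges linearly to the MLE, and the MLE attains the information-theoretic limit.*

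*Proof.* We construct a dual certificate of the form used in [5]. Take $\tau_k=\lambda_k/2$ for $k<K$, and take $\tau_K$ slightly below $t_K$. Write $h_k=h(\lambda_k)$. Recall that $t_K\ge\lambda_K/2$ and that $\Delta$ is continuous and nondecreasing in $\tau$. Lemma 9 therefore gives, for some $\epsilon>0$,
$$\theta_k-h_k-\epsilon>\zeta(\lambda_k,\tau_k),\qquad h_j-h_k+\Delta(\lambda_j,\lambda_k,\tau_k)>0\quad(j\ne k).\tag{4.14}$$
Set
$$\nu_k=\theta_k-h_k-\epsilon,\qquad Y=\hat X\big(S(\hat X)-\mathrm{diag}(\nu_k)\big)\hat X^\top,\qquad M_k=\nu_kI+Y-A_k.$$
The middle factor of $Y$ is $\mathrm{diag}(h_k+\epsilon)+o(1)$, so $Y\succeq0$ w.h.p. Since $G(\hat X)=0$, we have $M_k\hat x_k=0$ exactly. By Proposition 5 and (4.14), $M_k$ is positive definite on $\hat x_k^\perp$ w.h.p. Thus every feasible point of (SDP) satisfies
$$\sum_k\langle A_k,P_k\rangle=\sum_k\nu_k+\Big\langle Y,\sum_kP_k\Big\rangle-\sum_k\langle M_k,P_k\rangle\le\operatorname{tr}S(\hat X)=f(\hat X).$$
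Equality forces $P_k=\hat x_k\hat x_k^\top$ for all $k$. ∎

### 4.4 The maximum likelihood for general parameters

For $R\in\mathbb R^{K\times K}$ with $\|R\|\le1$ and $N\in\mathcal D$, define
$$\Phi(R,N)=\operatorname{tr}N^{-1}(I-R^\top R)+\sum_lc_l\operatorname{tr}E_l(I+R^\top\Lambda R/v_l),\qquad\phi(R)=\inf_{N\in\mathcal D}\Phi(R,N).$$
The function $\phi$ is upper semicontinuous, so it attains its maximum $\phi^\star$.

**Theorem 11 (Variational formula).** *We have $\max_{\mathrm{St}(d,K)}f=\phi^\star+o(1)$. Uniformly over MLEs $X$, the distance from $Q^\top X$ to $\arg\max\phi$ is $o(1)$.*

*Proof.* Let $\mathcal C$ be a closed set of contractions, and let $s>\max_{\mathcal C}\phi$. Finitely many open sets $\{R:\Phi(R,N)<s\}$ cover $\mathcal C$. By Lemma 2, $f(X)\le s+o(1)$ whenever $Q^\top X\in\mathcal C$. Both claims therefore follow once we show $\max f\ge\phi(R)-o(1)$ for each $R$.

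Suppose first that the singular values of $R$ lie in $(0,1)$. Then $\Phi(R,\cdot)$ tends to infinity at the boundary of $\mathcal D$. At its minimizer $N$,
$$I=R^\top R+\sum_lc_lNE_l(I+R^\top\Lambda R/v_l)E_lN.\tag{4.15}$$
The positive linear map $\mathcal L(M)=\sum_lc_lNE_lME_lN$ thus satisfies $\mathcal L(I)\prec I$, so it is a strict contraction.

Define vectors $\xi_\omega\in\mathbb R^K$ by letting $\xi_j^\top$ be the $j$-th row of $R$ and setting $\xi_{\omega l}=\rho_{\omega l}NE_l\xi_\omega$. The series $M=\sum_\omega\xi_\omega\xi_\omega^\top$ converges and solves
$$M=R^\top R+\mathcal L(M)+\sum_l\frac{c_l}{v_l}NE_lR^\top\Lambda RE_lN.$$
By (4.15) and uniqueness of the solution, $M=I$. On each edge, $x=\rho_{\omega l}\xi_\omega$ and $y=NE_lx$ satisfy
$$(x+y)^\top D_l(x+y)=x^\top E_lx+y^\top N^{-1}y.$$
Summing over edges shows that the $K$ coordinate functions of $\xi$, which are orthonormal, have objective value $\Phi(R,N)$. Lemma 3(a) transfers them to a point of $\mathrm{St}(d,K)$ with value $\phi(R)+o(1)$.

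For general $R$, clip the singular values to $[\epsilon,1-\epsilon]$ to obtain $R_\epsilon$. In the semidefinite order, this shrinks $I-R^\top R$ and each $I+R^\top\Lambda R/v_l$ by at most a factor $1-O(\epsilon)$. Hence $\phi(R_\epsilon)\ge(1-O(\epsilon))\phi(R)$. ∎

A change of variables will be useful. For $0\prec T\prec\Lambda$, take $N=I-\Lambda^{-1/2}T\Lambda^{-1/2}$ and $B=R\Lambda^{1/2}$. Then $E_l=\Lambda^{1/2}(T+v_lI)^{-1}\Lambda^{1/2}$, and
$$\Phi(R,N)-f_0=\operatorname{tr}\psi(T)B^\top\Lambda B-\operatorname{tr}\Lambda u(T)+\operatorname{tr}(\Lambda-T)^{-1}(T-B^\top B).\tag{4.16}$$

**Theorem 12 (Rank at most two).** *If $K\le2$, then w.h.p. $\hat X$ is the unique MLE.*

*Proof.* It suffices to show that $\phi(R)\ge f_0$ forces $R$ to be diagonal. Indeed, $f(\tilde X)=f_0+o(1)$, so Theorem 11 then puts each column $x_k$ of an MLE within $o(1)$ of $\mathcal E_k$. Inequality (4.12) on $\mathcal E_k$ places the MLE in $\mathbb B$ up to signs, and Proposition 7 applies. There is nothing more to prove for $K=1$, so let $K=2$.

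Let $\mathcal O$ be the convex set of symmetric matrices $\Lambda'$ with $\operatorname{tr}\Lambda'=\operatorname{tr}\Lambda$ and $\lambda_2I\preceq\Lambda'\preceq\lambda_1I$. Call $(T,\Lambda')$ *admissible* if $T\succ0$, $\Lambda'\in\mathcal O$ and
$$\Lambda=T+\psi(T)^{-1/2}\Lambda'^{-1}\psi(T)^{-1/2}.\tag{4.17}$$
For such a pair, put $U=B\psi(T)^{1/2}$. Then (4.16) equals $F_1+F_2$, where
$$F_1=\operatorname{tr}\Lambda UU^\top-\operatorname{tr}\Lambda'U^\top U,\qquad F_2=\operatorname{tr}(\Lambda'-\Lambda)u(T).$$

*Step 1: some admissible pair has $F_1\le0$.* Given $m_2\Lambda\preceq T\preceq\Lambda$ and $\Lambda'\in\mathcal O$, put $Z=I+u(T)^{-1/2}\Lambda'^{-1}u(T)^{-1/2}$. By (2.3), $I\preceq Z\preceq I/m_2$. The unique $T_+\succ0$ with $T_+^{1/2}ZT_+^{1/2}=\Lambda$ depends continuously on $Z$ and satisfies $m_2\Lambda\preceq T_+\preceq\Lambda$. By Kakutani's theorem, the correspondence
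$$(T,\Lambda')\mapsto\{T_+\}\times\arg\max_{\Lambda''\in\mathcal O}\operatorname{tr}\Lambda''U^\top U$$
has a fixed point. This point is admissible, and $F_1\le0$ there by von Neumann's trace inequality.

*Step 2: every admissible pair has $F_2\le0$, with equality only if $\Lambda'=\Lambda$ and $T=\mathrm{diag}(t_1,t_2)$.* Work in an eigenbasis of $T$, with eigenvalues $\tau_1\ge\tau_2$, and write
$$\Lambda=\begin{pmatrix}a&e\\e&b\end{pmatrix},\qquad\Lambda'=\begin{pmatrix}a'&e'\\e'&b'\end{pmatrix},\qquad s_i=\frac1{\psi(\tau_i)\det\Lambda'}.$$
Then $s_1\ge s_2$, and (4.17) gives
$$a=\tau_1+s_1b',\qquad b=\tau_2+s_2a',\qquad e^2=s_1s_2e'^2.$$
Since $s_1s_2\det\Lambda'=\det(\Lambda-T)<\det\Lambda\le\det\Lambda'$, we have $s_1s_2<1$ and so $s_2<1$. With $\delta=a'-a=b-b'$, the inequality $\det\Lambda\le\det\Lambda'$ reads
$$\delta(b-a')\ge(1-s_1s_2)e'^2.\tag{4.18}$$
If $\delta>0$, then $a<a'\le b$ and $a\le b'$. This gives $\tau_1\le a(1-s_1)<b(1-s_2)\le\tau_2$, a contradiction. Hence $\delta\le0$ and $F_2=\delta\,(u(\tau_1)-u(\tau_2))\le0$.

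Suppose $F_2=0$. If $\tau_1>\tau_2$, then $\delta=0$, and (4.18) gives $e'=e=0$. If $\tau_1=\tau_2$, then $\delta\le0$ in every orthonormal basis, so the traceless matrix $\Lambda'-\Lambda$ vanishes. In both cases $\Lambda'=\Lambda$ commutes with $T$, and (4.17) reduces to (2.2).

*Step 3: conclusion.* Return to the standard basis and suppose $\phi(R)\ge f_0$. The pair from Step 1 must have $F_1=F_2=0$. So it is $(\mathrm{diag}(t_1,t_2),\Lambda)$, and this $T$ minimizes (4.16).

Since $\Lambda$ maximizes $\operatorname{tr}\Lambda''U^\top U$ over $\mathcal O$, the matrices $U^\top U$ and $B^\top B$ are diagonal. The derivative of (4.16) in the off-diagonal entry of $T$ is then $-2p(t_1,t_2)(B^\top\Lambda B)_{12}$, and it must vanish. Thus $B_{11}B_{12}=B_{21}B_{22}=0$. Also $F_1=(\lambda_1-\lambda_2)(U_{12}^2-U_{21}^2)=0$. So $R$ is diagonal or antidiagonal.

If $R$ is antidiagonal, take $\Lambda'=\mathrm{diag}(\lambda_2,\lambda_1)$. Since $\lambda_1\lambda_2\psi(0)>1$, equation (4.17) has a diagonal solution $T\succ0$. This pair has $F_1=0$ and $F_2<0$, which contradicts $\phi(R)\ge f_0$. ∎

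### 4.5 Failure of maximum likelihood below the threshold

**Theorem 13 (Failure of the MLE).**

*(a) Let $K\ge3$, $0<m<\frac{K-2}{2K-2}$ and $\epsilon\in(0,1)$. There is a model with $L=2$, $m_K=m$ and $m_1,\dots,m_{K-1}>1-\epsilon$ in which, w.h.p., every MLE $X$ satisfies $f(X)>f(\hat X)+c$ and*
$$(x_{k+1}^\top q_k)^2>1-\epsilon\quad(k<K),\qquad\|X^\top q_K\|^2<\epsilon.$$
*Consequently, w.h.p.,*
$$d_F^2(X,Q)\ge2K(1-\sqrt\epsilon),\qquad\text{whereas}\qquad d_F^2(\hat X,Q)\le2(1-\sqrt m)+2K\epsilon.$$

*(b) For every $m\in(0,1/2)$ there is a model with $K=L=2$ and $m_2=m$ in which, w.h.p., the value of (SDP) exceeds $\max f+c$.*

Since $\frac{K-2}{2K-2}\to\frac12$, neither conclusion of Theorem 10 holds with a constant smaller than $1/2$.

The construction uses a few very clean samples and many very noisy ones. The clean samples pin down the strong directions but are nearly indifferent to their labels. The weak column remains free to overfit the noisy samples, and it gains $(1-m)\mu^2$ from doing so when it carries the label $\mu$. Giving it the largest label therefore gains $(1-m)\lambda_1^2$. Shifting all other labels down costs only $\frac K{2K-2}\lambda_1^2$.

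*Proof.* *The models.* Fix $\lambda_1$ with $1-\epsilon<(1-m)^2\lambda_1^2<1$, taking $\epsilon=1/2$ in part (b). Put $\delta=\lambda_1/(K-1)$ and $\ell_k=(K-k)\delta$, and set $\lambda_k=\ell_k$ for $k<K$. For a large parameter $\beta$, take
$$(c_1,v_1)=(\beta^{-2},\beta^{-3}),\qquad(c_2,v_2)=(\beta^2,\beta),\qquad\text{so that}\quad\psi(t)=\frac\beta{t+\beta^{-3}}+\frac\beta{t+\beta}.$$
Define $\lambda_K$ by $\lambda_Ku(m\lambda_K)=m/(1-m)$, which makes it detectable with $m_K=m$. All limits below are deterministic limits as $\beta\to\infty$. At the end we fix a large $\beta$ and let $d\to\infty$.

We have $\beta\lambda_K\to m/(1-m)$. Uniformly for $t\in[t_K,\lambda_1]$,
$$\psi(t)\le\frac\beta t+1,\qquad u(t)=\beta+t+O(1/\beta),\qquad u'(t)\le1+\frac1{\beta^2t^2}.\tag{4.19}$$
By (2.3), $m_k\to1$ for $k<K$.

Let $\tau_{jk}\in[t_K,\lambda_k)$ solve $\tau/(\lambda_k-\tau)=\lambda_ju(\tau)$. Then $\tau_{k,k+1}\to\ell_{k+1}$ and $\tau_{K1}\to m\lambda_1$. By (4.19), the quantity $b^2u'(\tau)$ of Lemma 4 tends to $0$ for the pairs $(k,k+1)$, and has limit superior at most $(1-m)^2\lambda_1^2<1$ for the pair $(K,1)$. So for each of these pairs $(j,k)$, the operator $\mathcal A_k$ has an eigenvector on tree $j$ with eigenvalue $\theta_k+(\lambda_j-\lambda_k)u(\tau_{jk})$.

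*Part (a), lower bound.* These $K$ eigenvectors lie on different trees, so they are orthogonal. In the sum of their eigenvalues, the term $\beta$ in $u$ cancels. By Lemma 3 and Theorem 11,
$$\liminf\,(\phi^\star-f_0)\ge\Gamma:=\delta^2\Big[\frac{(K-1)(K-2)}2-m(K-1)^2\Big]>0.\tag{4.20}$$

*Part (a), upper bound.* Let $R=R_\beta$ be any maximizer of $\phi$, and pass to a subsequence along which $R\to R_\infty$. For $mI\preceq M\prec I$, insert $T=\Lambda^{1/2}M\Lambda^{1/2}$ in (4.16) and use (4.19):
$$\begin{aligned}\phi^\star-f_0\le{}&\beta\operatorname{tr}\Lambda(RM^{-1}R^\top-I)+\operatorname{tr}(I-M)^{-1}(M-R^\top R)\\&+\operatorname{tr}\Lambda R\Lambda R^\top-\operatorname{tr}\Lambda^2M+O(1/\beta).\end{aligned}\tag{4.21}$$
The choice $M=(1-\beta^{-1/2})I$ gives $\operatorname{tr}\Lambda(I-RR^\top)=O(\beta^{-1/2})$. So the first $K-1$ rows of the contraction $R_\infty$ are unit vectors. Hence $R_\infty=\mathrm{diag}(1,\dots,1,\sigma)\,U$, with $U$ orthogonal and $\sigma\in[0,1]$.

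Next take a singular value decomposition $R=\sum_i\sigma_io_i'o_i^\top$, with the $\sigma_i$ decreasing, and let $M=\sum_iM_io_io_i^\top$. The first line of (4.21) becomes
$$\sum_i(M_i-\sigma_i^2)\Big(\frac1{1-M_i}-\frac{s_i}{M_i}\Big),\qquad s_i=\beta\,o_i'^\top\Lambda o_i'\ge\beta\lambda_K.$$
For $i<K$ choose $M_i=\sigma_i^2$, or let $M_i\uparrow1$ if $\sigma_i=1$. These terms are then at most zero. If $\sigma=1$, the same choice for $i=K$ would give $\Gamma\le\sum_{j,k}U_{jk}^2\ell_j\ell_k-\sum_k\ell_k^2\le0$. So $\sigma<1$, and $o_K$ converges up to sign to the last row of $U$.

Take $M_K=x$ with $x_0:=\max\{m,\sigma^2\}<x<1$. In the limit,
$$\Gamma\le\Psi(U)+\frac{(x-\sigma^2)(x-m)}{(1-m)x(1-x)}-(x-m)\sum_kU_{Kk}^2\ell_k^2,\tag{4.22}$$
where
$$\Psi(U)=\sum_{j<K}\sum_kU_{jk}^2\ell_j\ell_k+(1-m)\sum_kU_{Kk}^2\ell_k^2-\sum_k\ell_k^2 .$$

The function $\Psi$ is affine in the doubly stochastic matrix $(U_{jk}^2)$, so we compare permutations. Suppose row $K$ is matched to column $K-i$. By the rearrangement inequality, the unique best matching of the other rows preserves order, and it has value
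$$\delta^2\big[(1-m)i^2-i(i+1)/2\big].$$
This is convex in $i$, equals $0$ at $i=0$, and equals $\Gamma>0$ at $i=K-1$. Hence $\Psi(U)\le\Gamma$, with equality only if $U_{K1}^2=U_{12}^2=\dots=U_{K-1,K}^2=1$.

Letting $x\downarrow x_0$ in (4.22) forces this equality and also $x_0=m$. Now cancel $\Psi(U)=\Gamma$ in (4.22), divide by $x-m$, and let $x\downarrow m$. This gives
$$\sigma^2\le m\big(1-(1-m)^2\lambda_1^2\big)<\epsilon.$$
Thus, for large $\beta$, every maximizer of $\phi$ has $R_{k,k+1}^2>1-\epsilon$ for $k<K$, and its last row has squared norm below $\epsilon$. Theorem 11, (4.20) and $f(\hat X)=f_0+o(1)$ prove the first claims of (a). They imply $(x_k^\top q_k)^2<\epsilon$ for all $k$, which gives the bound on $d_F^2(X,Q)$. The bound for $\hat X$ is Theorem 8(b).

*Part (b).* Let $K=2$, and let $\chi$ be the unit eigenvector of $\mathcal A_1$ on tree $2$ found above. The remark after Proposition 5 gives $\xi$ on tree $1$ with
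$$\langle\xi,\varphi^1\rangle=1,\qquad\langle\xi,\mathcal A_2\xi\rangle=\theta_2\|\xi\|^2-\Delta(\lambda_1,\lambda_2,t_2).$$
For small $s>0$, put $s'=s/(1+s(\|\xi\|^2-1))$ and
$$P_1=(1-s)\varphi^1\varphi^{1*}+s\chi\chi^*,\qquad P_2=s'\xi\xi^*+(1-s'\|\xi\|^2)\varphi^2\varphi^{2*}.$$
Both are positive semidefinite with trace one. On tree $1$, the choice of $s'$ gives $s'\xi\xi^*\preceq I-(1-s)\varphi^1\varphi^{1*}$. On tree $2$, the trace of $P_1+P_2$ is at most one. So $P_1+P_2\preceq I$. The objective value is $f_0+s\Gamma'+O(s^2)$, where
$$\Gamma'=(\lambda_2-\lambda_1)u(\tau_{21})-\Delta(\lambda_1,\lambda_2,t_2)=(\lambda_1-\lambda_2)\Big[u(t_1)-u(\tau_{21})-(\lambda_1-\lambda_2)\frac w\Omega\Big].$$
Here $w$ and $\Omega$ are taken at $(\lambda,\mu,\tau)=(\lambda_1,\lambda_2,t_2)$. By (4.4) and (4.19), $w\to1$. By (4.7) and $\lambda_1-t_1\to0$, we have $\Omega\to1/m$. Hence $\Gamma'\to(1-2m)\lambda_1^2>0$.

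Fix $\beta$ large and then $s$ small. By Lemma 3(a), on the span of these four vectors $J$ is within $o(1)$ of an isometry. That isometry maps $(P_1,P_2)$ to a feasible point of (SDP) with value above $f_0+2c$. Theorem 12 gives $\max f=f_0+o(1)$, which completes the proof. ∎

## 5 Concluding Remarks

In the proportional regime, the HPPCA likelihood has a statistically optimal local maximizer whenever all components are detectable, and GPM computes it in logarithmically many passes over the data. This point is the MLE when $K\le2$ or when the weakest component is estimable within $45^\circ$. Otherwise, preferring the solution of higher likelihood can replace an optimal estimate with a nearly useless one.

Several questions remain open. The constant $1/2$ is sharp over all ranks, but for a fixed $K\ge3$ our results only place the threshold for the MLE in $[\frac{K-2}{2K-2},\frac12]$. The examples in Theorem 13 use very unequal groups, and we have not determined how little heterogeneity suffices for failure. Finally, the analysis assumes Gaussian data with known $\Lambda$ and $v_l$, and it does not cover GPM started from ordinary PCA or from a uniformly random point.
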